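# Folding Propulsive-Differential Drag Control onto One Orbit: Optimal Cost, Limits of Closed Form, and a Sharp Swarm Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimum delta-v of an in-plane reconfiguration that combines impulses with bounded, cost-free differential drag. The dynamics are linearized, the density is known and periodic along the orbit, and the window spans $K$ whole orbits. For any eccentricity, the problem reduces to a minimum-energy problem on one orbit, with an explicit $O(1/K)$ error. For near-circular orbits at constant density, one scalar condition then gives the limiting cost of every target. On an open set of targets, the exact finite-window cost solves Kepler's equation. It therefore has no closed form, and the composite drag profiles in the literature can waste a fixed fraction of the drag budget. Finally, consider a near-circular swarm of any size whose required changes in semi-major axis and eccentricity have a limited spread. Its cost exceeds that of its worst pair by at most $7/96$ of the squared spread, up to explicit finite-window terms, and this constant is sharp.

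## Introduction

Small spacecraft in Low Earth Orbit carry little propellant and little computing power. Differential drag supplies control at no propellant cost, but it is too weak to complete a large reconfiguration on schedule. A mission designer therefore needs to know how much delta-v remains when drag is used as well as possible, and whether the corresponding plan can be written down.

Hunter and D'Amico posed this hybrid problem in Relative Orbital Elements (ROE) [1]. Building on the impulsive theory of Chernick, Koenig, and D'Amico [5, 6], they found the best drag profile when one element drives the cost, a situation called a dominance case. When several elements compete, they concatenate pieces of these profiles into a composite profile. Their later closed-form planners retain this approach [2, 3]. Their most recent solver treats a more general discretized problem by numerical iteration [4].

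Drag alone drives a double integrator and an oscillator with one bounded input. Hegerfeldt [7] and Keppler [8] solved the rest-to-rest minimum-time problem for that system. Fedorov and Ovseevich used long-time limits of reachable sets to control oscillators [9]. None of these works gives the hybrid cost explicitly when the elements compete, or determines how well a pairwise cost describes a swarm.

This work makes three contributions.

1. **Folding.** The $K$-orbit problem reduces to one orbit, for any eccentricity and any positive periodic density (Theorems 1 and 2). Where a one-orbit control does not saturate, the drag reachable set is bounded by two explicit paraboloids, to within $O(K^{-2})$.
2. **The cost of competing elements.** For near-circular orbits at constant density, the limiting cost is found for all targets (Theorem 3). On one open region, a four-burn plan is optimal to $O(K^{-2})$ (Theorem 4). On another, the problem is solved exactly for every $K\ge3$, and its solution has no closed form (Theorem 5). This disproves the claim in [1] that single-dominance profiles suffice for global optimality.
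3. **Swarms.** For identical spacecraft in near-circular orbit, a sharp bound compares the swarm with its worst pair (Theorem 6). The number of spacecraft and the along-track changes are arbitrary, while the other changes must have a limited spread.

The paper first defines the problem and folds the reachable sets. It then derives the optimal costs and profiles, treats swarms, and checks the formulas against known cases.

## Background

### Relative Orbital Elements

The pseudostate $(\Delta\delta a,\Delta\delta\lambda,\Delta\delta\boldsymbol e)$ is the desired final state minus the freely propagated initial state. Let $\tau=t_f-t_0$, let $k\approx 3n_c/2$ be the drift rate of $-\delta\lambda$ per unit $\delta a$, and let $\nu=n_c-\dot\omega_c$. Define

$$
A=\frac{a_cn_c}{2}\Delta\delta a,\qquad B=A+\frac{a_cn_c}{k\tau}\Delta\delta\lambda,\qquad C=\frac{a_cn_c}{2}(\Delta\delta e_x+i\Delta\delta e_y).
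$$

Write $x=(A,C)\in\mathbb R^3$ and $z=(x,B)$. In the in-plane block of the near-circular $J_2$ model of [1], an impulse $U=(U_R,U_T)$ at time $t$ contributes

$$
A=U_T,\qquad B=sU_T-\frac{2}{k\tau}U_R,\qquad C=e^{i\theta}\left(U_T-\tfrac i2U_R\right).\tag{1}
$$

Here $s=(2t-t_0-t_f)/\tau$ and $\theta=\theta_0+\nu(t-t_0)$, with $\theta_0$ constant.

### Reachable Sets

Let $\mathcal I$ be the set of pseudostates reachable by impulses of total magnitude at most one. Let $\mathcal D_K$ be the set reachable by drag alone. Both are compact, convex, and symmetric about the origin. A target is reachable at cost $v$ exactly when it lies in $v\mathcal I+\mathcal D_K$. Several lower bounds below use a supporting linear functional, as in primer vector theory [10].

## Problem Definition

The window consists of $K\ge2$ periods $2\pi/\nu$, called orbits. A time is specified by an orbit $j\in\{0,\dots,K-1\}$ and a phase $\xi\in[0,1]$. Then

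$$
s=s_j+\frac{2\xi-1}{K},\qquad s_j=\frac{2j+1-K}{K}.
$$

The **general model** assumes that an impulse contributes

$$
x=\Psi(\xi)U,\qquad B=s_j\Psi_A(\xi)U+\frac{r(\xi)U}{K},\tag{2}
$$

where $\Psi$ and $r$ are continuous and $\Psi_A$ is the first row of $\Psi$.

A drag profile is a family of measurable functions $u_j(\xi)\in[-1,1]$. It acts as the impulse density $u_j(\xi)F(\xi)\,d\xi/K$, where the continuous vector $F$ includes the atmospheric density. Unequal positive and negative drag limits are handled by absorbing their midpoint into the target.

Assume $w=\Psi_AF>0$, and choose the velocity unit so that $\int_0^1w\,d\xi=1$. This unit is called the **drag budget**. Set

$$
\langle h\rangle=\int_0^1hw\,d\xi,\qquad \psi=\frac{\Psi F}{w},\qquad \sigma=\frac{rF}{w},\qquad G=\langle\psi\psi^T\rangle ,
$$

and assume that $G$ is invertible. The hybrid cost is

$$
v_K(z)=\min\{v\ge0:\ z\in v\mathcal I+\mathcal D_K\}.
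$$

As in [1], attitude changes are instantaneous and independent of thrusting. Two cases are of interest.

**Near-circular model.** Equation (1) has the form (2), with $rU=(2\xi-1)U_T-\chi U_R$ and $\chi=\nu/(\pi k)\approx0.21$. Here $w$ is the density divided by its mean, $\psi=(1,\cos\theta,\sin\theta)$, and $\sigma=2\xi-1$. Constant density means $w=1$.

**Keplerian orbits with $0\le e<1$.** The Gauss equations are periodic, and the only secular effect is the drift of mean longitude in proportion to $\delta a$. This gives (2). Drag acts along the velocity, so $w>0$. Up to constants and a common positive factor, the components of $\psi$ are $1+e^2+2e\cos f$, $e+\cos f$, and $\sin f$, where $f$ is the true anomaly. These are linearly independent, so $G$ is invertible.

## Differential Drag Formulation

The **folded profile** is $h(\xi)=K^{-1}\sum_ju_j(\xi)$. The effect of drag is exactly

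$$
x=\langle\psi h\rangle,\qquad B=\frac{\langle\sigma h\rangle}{K}+\Big\langle\frac1K\sum_js_ju_j\Big\rangle.\tag{3}
$$

Thus $h$ fixes the changes in semi-major axis and eccentricity. What remains free is how to distribute $h(\xi)$ among the orbits. Let $\operatorname{sat}$ denote clipping to $[-1,1]$.

**Lemma 1.** *If $u_0,\dots,u_{K-1}\in[-1,1]$ have mean $h$, then $|K^{-1}\sum s_ju_j|\le(1-h^2)/2$. The sequences*

$$
u_j^\pm=\operatorname{sat}\big(K(h\pm s_j)\big)\tag{4}
$$

*have mean $h$, and $K^{-1}\sum s_ju_j^\pm=\pm q(h)$, where $q(h)\ge0$ and $q(h)\ge(1-h^2)/2-1/(2K^2)$.*

*Proof.* This is an instance of the bathtub principle [11]. Let $\tilde u(s)=u_j$ on the cell $|s-s_j|<1/K$. These cells partition $[-1,1]$, so

$$
\frac1K\sum s_ju_j+h^2=\frac12\int_{-1}^1(s+h)\tilde u\,ds\le\frac12\int_{-1}^1|s+h|\,ds=\frac{1+h^2}{2}.
$$

Reversing the order of the $u_j$ gives the opposite bound.

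The function $\operatorname{sign}(s+h)$ has mean $h$ and attains equality. Its cell averages are the $u_j^+$. Averaging alters at most one cell and changes the first moment by at most $\frac12\int_{-1/K}^{1/K}|t|\,dt=1/(2K^2)$. Finally, $u^+$ is nondecreasing, so $q\ge0$, and $u^-$ is its reversal. ∎

Along-track authority is therefore reduced by the mean square of the folded profile. Define

$$
\widetilde{\mathcal D}_K=\Big\{(\langle\psi h\rangle,B):\ |h|\le1,\ \ 2\big|B-\langle\sigma h\rangle/K\big|+\langle h^2\rangle\le1\Big\}.
$$

This set is convex and symmetric. Also define

$$
(x,y)_G=x^TG^{-1}y,\qquad h_x=(\psi,x)_G,\qquad \ell=G^{-1}\langle\sigma\psi\rangle,\qquad \tilde B=B-\ell^Tx/K .
$$

The function $h_x$ is the classical minimum-energy control for $x$, with $\langle h_x^2\rangle=\|x\|_G^2$. Call $x$ **unsaturated** if $|h_x|\le1$ everywhere.

**Theorem 1 (drag reachable set).** *The following hold in the general model.*

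*(a) $\mathcal D_K\subset\widetilde{\mathcal D}_K$. Every point of $\widetilde{\mathcal D}_K$ can be moved into $\mathcal D_K$ by changing $B$ by at most $1/(2K^2)$.*

*(b) Every point of $\mathcal D_K$ satisfies*

$$
2|\tilde B|+\|x\|_G^2\le1+\langle\sigma^2\rangle/K^2 .
$$

*(c) If $x$ is unsaturated and $2|\tilde B|+\|x\|_G^2\le1-K^{-2}$, then $z\in\mathcal D_K$.*

*Proof.* The inclusion in (a) follows from (3) and Lemma 1. Given $h$, apply (4) at each phase and use

$$
u=\lambda u^++(1-\lambda)u^-,\qquad 0\le\lambda\le1.\tag{5}
$$

The last term of (3) then takes every value in $[-\langle q(h)\rangle,\langle q(h)\rangle]$. This proves the rest of (a). Taking $h=h_x$ proves (c), because $\langle\sigma h_x\rangle=\ell^Tx$.

For (b), write $h=h_x+h_\perp$, so that $\langle\psi h_\perp\rangle=0$. By (a),

$$
2|\tilde B|+\|x\|_G^2\le1-\langle h_\perp^2\rangle+\frac2K|\langle\sigma h_\perp\rangle|\le1+\frac{\langle\sigma^2\rangle}{K^2}.\qquad∎
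$$

## Hybrid Reachable Sets

Two one-orbit quantities describe the hybrid problem. The first is the least total impulse $P(x)$ that produces $x$ through $\Psi$, which is a norm on $\mathbb R^3$. The second is the least energy

$$
E(x)=\min\{\langle h^2\rangle:\ |h|\le1,\ \langle\psi h\rangle=x\},
$$

with $E=\infty$ if no such $h$ exists. The function $E$ is convex and, by weak compactness, lower semicontinuous. It satisfies $E(x)\ge\|x\|_G^2$, with equality when $x$ is unsaturated.

Define the **folded cost**

$$
V(z)=\min_{x^-,x^+}\Big\{P(x^-)+P(x^+):\ 2|B-A^++A^-|+E(x-x^--x^+)\le1\Big\},\tag{6}
$$

where $A^\pm$ is the first component of $x^\pm$. This problem does not involve $K$. Put $g=\max|\Psi_A|$, $R=\max|r|$, and $m=\langle|\sigma|\rangle$.

**Theorem 2 (folding).** *In the general model, for every target and every $K\ge2$,*

$$
|v_K(z)-V(z)|\le\epsilon_K:=\frac{(g+R)V(z)+m+1/(2K)}{g(K-1)}.
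$$

*A profile of the form (5), with impulses only in the first and last orbits, reaches $z$ exactly at cost at most $V(z)+\epsilon_K$.*

*Proof.* Consider opposite impulses in the first and last orbits, at a phase and in a direction attaining $g$. This **trim pair** leaves $x$ unchanged. It changes $B$ at a cost of $K/(g(K-1))$ per unit. Adding the same impulses to $x^\pm$ in (6) shows that $V$ is $1/g$-Lipschitz in $B$.

*Lower bound.* Take an optimal plan. Assign the fraction $(1\pm s_j)/2$ of each impulse in orbit $j$ to $x^\pm$. Then $P(x^-)+P(x^+)\le v_K$, and $A^+-A^-$ is the sum of the terms $s_j\Psi_AU$.

By (2), (3), and Lemma 1, the constraint in (6) holds after $B$ is changed by at most $(Rv_K+m)/K$. Hence

$$
V\le v_K+\frac{Rv_K+m}{gK}.
$$

If $v_K<V$, this gives $V-v_K\le\epsilon_K$.

*Upper bound.* Take minimizers $x^\pm$ of (6), and a profile $h$ attaining $E$. Produce $x^-$ in the first orbit and $x^+$ in the last. Use (5) to bring the last term of (3) within $1/(2K^2)$ of $B-A^++A^-$.

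This plan produces $x$ exactly. Since $|A^+-A^-|\le gV$, it misses $B$ by at most

$$
\frac{(g+R)V+m}{K}+\frac1{2K^2}.
$$

A trim pair removes the miss at cost at most $\epsilon_K$. ∎

## Optimal Drag Profiles

In the near-circular model, the impulsive part of (6) is explicit. Write $t_+=\max(t,0)$.

**Theorem 3 (cost of every target).** *In the near-circular model, $V(z)$ is the distance from $z$ to*

$$
\mathcal D=\{2|B|+E(x)\le1\}
$$

*in the norm $\max(|A|,|B|,|C|)$. The plan of Theorem 2 needs at most four burns, all tangential.*

*At constant density, $V(z)$ is the least $v\ge0$ such that*

$$
2(|B|-v)_++E\big((|A|-v)_+,(|C|-v)_+\big)\le1,\tag{7}
$$

*and $E$ is given as follows.*

*(a) $E$ is finite exactly when $|A|\le1$ and $|C|\le\frac2\pi\cos\frac{\pi A}{2}$. It equals one on the boundary of this set.*

*(b) If $|A|+2|C|\le1$, then $E=A^2+2|C|^2$, attained by $h=A+2|C|\cos\vartheta$. Here $\vartheta=\theta-\arg C$.*

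*(c) At every interior point with $C\ne0$, the minimizer is $h=\operatorname{sat}(\alpha+\gamma\cos\vartheta)$ with $\gamma>0$, and*

$$
\begin{aligned}
\pi A&=\vartheta_1+\vartheta_2-\pi+\big[\alpha\vartheta+\gamma\sin\vartheta\big]_{\vartheta_1}^{\vartheta_2},\\
\pi|C|&=\gamma\big[\tfrac12\vartheta-\tfrac14\sin2\vartheta\big]_{\vartheta_1}^{\vartheta_2},\\
\pi E&=\pi+\big[(\alpha^2+\tfrac12\gamma^2-1)\vartheta+2\alpha\gamma\sin\vartheta+\tfrac14\gamma^2\sin2\vartheta\big]_{\vartheta_1}^{\vartheta_2},
\end{aligned}
$$

*where $\vartheta_1=\arccos\operatorname{sat}\frac{1-\alpha}{\gamma}$ and $\vartheta_2=\arccos\operatorname{sat}\frac{-1-\alpha}{\gamma}$.*

*Proof.* By (1), a unit impulse has $|A|\le1$ and $|C|\le1$. Tangential burns $(A\pm|C|)/2$ at $\vartheta=0,\pi$ produce $x$. Hence $P(x)=\max(|A|,|C|)$, the familiar two-burn cost [12].

Now require $x^-+x^+=(A',C')$ and $A^+-A^-=B'$. Then $A^\pm=(A'\pm B')/2$, so $|A^-|+|A^+|=\max(|A'|,|B'|)$. It follows that

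$$
P(x^-)+P(x^+)\ge\max(|A'|,|B'|,|C'|).
$$

Equality holds if $C'$ is divided in the proportions $|A^\pm|$, or equally if both vanish. This proves the distance formula. Both orbits use the same two phases, and the trim pair can use one of them. Four burns therefore suffice.

At constant density, the convex set $\mathcal D$ is invariant under rotations of $C$ and separate sign changes of $A$ and $B$. Decreasing any of $|A|,|B|,|C|$ thus preserves membership, which gives (7).

For (a), fix $\langle h\rangle=A=2\varphi/\pi-1$. The profile $\operatorname{sign}(\cos\vartheta-\cos\varphi)$ has this mean and uniquely maximizes $\langle(\cos\vartheta-\cos\varphi)h\rangle$. It therefore uniquely attains the largest $|C|$, which is $\frac2\pi\sin\varphi$. Mixing it with the constant $A$ attains every smaller value.

Part (b) follows from $G=\operatorname{diag}(1,\frac12,\frac12)$.

For (c), take a subgradient of $E$ at the interior point. By symmetry it can be chosen as $2(\alpha,\gamma e^{i\arg C})$ with $\gamma$ real. The optimal $h$ then minimizes $\langle h^2-2(\alpha+\gamma\cos\vartheta)h\rangle$ over $|h|\le1$. Pointwise minimization gives the stated profile, and $|C|>0$ forces $\gamma>0$. Integration over $[0,\pi]$ gives the three formulas. ∎

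The first two integrals in (c) are the dual-input describing functions of a saturation [13].

## Closed-form Solutions and Their Limits

This section uses the near-circular model at constant density.

### The Unsaturated Region

Let $\hat v$ be the least $v\ge0$ satisfying the piecewise quadratic inequality

$$
2(|B|-v)_++(|A|-v)_+^2+2(|C|-v)_+^2\le1.\tag{8}
$$

Theorem 3 gives $\hat v\le V$, with equality whenever $(|A|-\hat v)_++2(|C|-\hat v)_+\le1$. If in addition $0<\hat v<\min(|A|,|B|,|C|)$, all three elements compete, and

$$
V=\frac{S-\sqrt{S^2-3(2|B|+A^2+2|C|^2-1)}}{3},\qquad S=1+|A|+2|C|.\tag{9}
$$

Retaining the finite-window coefficients gains one order of accuracy. Consider the four tangential burns at $\vartheta=0,\pi$ in the first and last orbits. Let $(\psi_l,b_l)$ be their unit effects in the coordinates $(x,\tilde B)$. By the symmetry $z\mapsto-z$, take $B>0$. Define

$$
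v^\sharp=\min_{U\in\mathbb R^4}\Big\{\sum|U_l|:\ 2\Big(\tilde B-\sum b_lU_l\Big)+\Big\|x-\sum\psi_lU_l\Big\|_G^2\le1-K^{-2}\Big\}.\tag{10}
$$

**Theorem 4 (second-order plan).** *Fix $z$, $\theta_0$, and $\chi$. Suppose that*

$$
0<V<\min(B,|C|),\qquad (|A|-V)_++2(|C|-V)<1,\qquad \arg C\not\equiv\theta_0\pmod\pi .
$$

*Then, for all large $K$, the burns of (10) and a profile (5) reach $z$ exactly, and*

$$
0\le v^\sharp-v_K(z)=O(K^{-2}).
$$

*The implied constant depends on the fixed data. The cost $v_K$ allows arbitrary burn times and radial thrust.*

*Proof.* Let $y=x-\sum\psi_lU_l$ at an optimum of (10).

As $K\to\infty$, we have $b_l\to\pm1$ and $\tilde B\to B$. By the proof of Theorem 3, the limiting program has value $V$. Its residual $y$ is unique and is obtained by shrinking $|A|$ and $|C|$ by $V$. A trim pair strictly decreases the left side of the constraint, so compactness gives convergence of the optimal values and residuals.

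The eccentricity part of $y$ is a real multiple of $C$. Hence, for some $\gamma_0>0$ and all large $K$,

$$
h_y=\alpha+\gamma\cos\vartheta,\qquad \gamma\ge\gamma_0,\qquad |\alpha|+\gamma\le1-\gamma_0 .
$$

The constraint is active because $v^\sharp>0$. Drag must therefore supply $y$ together with the positive along-track component $(1-K^{-2}-\|y\|_G^2)/2$. It can do so by Theorem 1(c), and thus $v_K\le v^\sharp$.

For the lower bound, use the functional $L=\tilde B+(y,x)_G$. Put $p_l=b_l+(y,\psi_l)_G$ and $p_*=\max|p_l|$. The optimality conditions of (10) give $\sum p_lU_l=p_*v^\sharp$, so

$$
L(z)=p_*v^\sharp+\tfrac12\big(1+\|y\|_G^2-K^{-2}\big).
$$

By Theorem 1(b), $L\le\frac12(1+\|y\|_G^2+K^{-2})$ on $\mathcal D_K$. Consequently,

$$
v_K\max_{\mathcal I}L\ge p_*v^\sharp-K^{-2}.\tag{11}
$$

The maximum of $L$ on $\mathcal I$ is the largest length of the vector with components

$$
p_T=s_j+\alpha+\gamma\cos\vartheta+\frac{\sigma_\perp(\xi)}{K},\qquad p_R=\frac\gamma2\sin\vartheta+O(K^{-1}),
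$$

where $\sigma_\perp=\sigma-\ell^T\psi$. By convexity in $s_j$, only the first and last orbits matter.

In the last orbit, let $\xi_0$ correspond to $\vartheta=0$, and put $a=s_{K-1}+\alpha+\sigma_\perp(\xi_0)/K$. For large $K$, we have $a\ge\gamma_0$ and $a+\gamma\le p_*$. The phase assumption puts $\xi_0$ inside $(0,1)$. Hence $\sigma_\perp(\xi)-\sigma_\perp(\xi_0)=O(|\vartheta|)$ for $\vartheta\in[-\pi,\pi]$, and

$$
p_T^2+p_R^2\le(a+\gamma)^2-2a\gamma(1-\cos\vartheta)+O\big(|\vartheta|/K+K^{-2}\big)\le p_*^2+O(K^{-2}).
$$

The same argument applies to $-p_T$ in the first orbit, centered at $\vartheta=\pi$. Thus $\max_{\mathcal I}L\le p_*+O(K^{-2})$, and (11) finishes the proof. ∎

If also $|A|>V$, then $\alpha$ has a nonzero limit, so only one $|p_l|$ equals $p_*$ for large $K$. The plan then uses **a single burn**, whose size is a root of a quadratic.

### The Kepler Region

Call a drag profile **$J$-composite** if, on all but at most $J$ orbits, it is either constant or a $\pm1$ square wave with half-orbit arcs. The profiles of Algorithm 1 in [1] have this form with $J$ bounded independently of $K$. Only the orbits containing a junction between two pieces are exceptions.

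A function is **Liouvillian** if it is built from rational functions by finitely many algebraic operations, exponentials, and integrations. This class contains all elementary functions.

**Theorem 5 (exact solution and impossibility).** *Let $K\ge3$ and $-2/\pi<A-|C|<1$. Define $\varphi\in(\pi/2,\pi)$ and $v$ by*

$$
\varphi-\sin\varphi=\frac\pi2(1+A-|C|),\qquad v=|C|-\frac2\pi\sin\varphi.\tag{12}
$$

*Suppose that $|B|+1/(2K)\le(1-2/K)v$.*

*(a) The exact cost is $v_K(z)=v$. Up to null sets, the only optimal drag profile is $u_j=\operatorname{sign}(\cos\vartheta-\cos\varphi)$ on every orbit.*

*(b) On every segment of this region along which only $A$ varies, $v_K$ is not a Liouvillian function of $A$.*

*(c) If $\cos\varphi=-2/\pi$, every plan with a $J$-composite profile costs at least*

$$
v+\frac{\mu}{1+\pi/2}\Big(1-\frac JK\Big),\qquad \mu=\frac2\pi\arcsin\frac2\pi+\sqrt{1-\frac4{\pi^2}}-1 .
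$$

*The coefficient $\mu/(1+\pi/2)$ is $0.0818\ldots$*

*Proof.* (a) The stated profile produces $A-v=2\varphi/\pi-1$ and $(|C|-v)e^{i\arg C}$. By (3), its contribution to $B$ has magnitude at most $1/(2K)$.

Divide a positive tangential impulse $v$ between the first and last orbits, at $\vartheta=0$. This completes $A$ and $C$. As the division varies, its contribution to $B$ covers $[-(1-2/K)v,(1-2/K)v]$. Hence $v_K\le v$.

For the lower bound, define on pseudostates $z'$ the functional

$$
L(z')=\frac{-A'\cos\varphi+\operatorname{Re}(C'e^{-i\arg C})}{1-\cos\varphi}.
$$

Its two weights are positive and sum to one, so $L\le1$ on $\mathcal I$. The stated profile uniquely maximizes $L$ among drag profiles, and $L(z)$ exceeds that maximum by $v$. This proves optimality and uniqueness.

(b) The insolubility of Kepler's equation goes back to Liouville. We use the following case of a theorem of Rosenlicht [14]. Let $Y,Z$ lie in a Liouvillian extension of $\mathbb C(M)$ with constant field $\mathbb C$, and suppose $Y'/Y=Z'$. If $\mathbb C(M,Y,Z)$ is algebraic over both $\mathbb C(M,Y)$ and $\mathbb C(M,Z)$, then $Y$ and $Z$ are algebraic over $\mathbb C(M)$.

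Put $M=\frac\pi2(1+A-|C|)$. If $v_K$ were Liouvillian, then $\varphi=\frac\pi2(1+A-v_K)$ would be Liouvillian in $M$. The functions $Y=e^{i\varphi}$ and $Z=i\varphi$ satisfy

$$
Z-\tfrac12(Y-Y^{-1})=iM,
$$

so both would be algebraic. On their compact Riemann surface, $dY/Y=dZ$ has no residues. Thus $Y$ has no zeros or poles and is constant, contradicting (12).

(c) The moments of a constant orbit or a square-wave orbit satisfy $|A_j|+\frac\pi2|C_j|\le1$. By Theorem 3(a), every orbit satisfies

$$
|A_j|+\tfrac\pi2|C_j|\le\max_{0\le t\le1}\big(t+\cos\tfrac{\pi t}{2}\big)=1+\mu .
$$

A $J$-composite plan of cost $v_c$ therefore has

$$
A+\tfrac\pi2|C|\le1+\mu J/K+(1+\tfrac\pi2)v_c .
$$

When $\cos\varphi=-2/\pi$, the left side equals $1+\mu+(1+\frac\pi2)v$. Rearranging proves the claim. ∎

The optimal profile serves both elements on every orbit by changing its duty cycle. A composite profile serves them in turn, and for these targets it loses more than 8% of the drag budget as $K\to\infty$. The ratio of the two costs is unbounded, since $B=0$ and $v=1/(2K-4)$ are admissible.

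## Swarm Reconfigurations

Consider $N\ge2$ spacecraft with equal drag authority in the near-circular model, with any positive periodic density. The unit is now the drag budget of one spacecraft.

Let $z_i=(x_i,B_i)$ be the pseudostates relative to a virtual reference. Only relative states are prescribed, so a common shift $z_0$ is free. The least possible value of the largest individual delta-v is

$$
v_{\rm swarm}=\min_{z_0}\max_iv_K(z_i-z_0).
$$

The function $v_K$ is convex and even. The cost of the worst pair, planned in isolation, is therefore

$$
v_{\rm pair}=\max_{i,j}v_K\big(\tfrac12(z_i-z_j)\big).
$$

Separate pairwise plans may ask one spacecraft to fly different profiles. To bound the cost of reconciling them, put

$$
d=\max_{i,j}\|x_i-x_j\|_G,\qquad \kappa=\max\|\psi\|_G,\qquad R'=\max|r-\ell^T\Psi| .
$$

At constant density, $\kappa=\sqrt3$.

**Theorem 6 (swarms and pairs).** *The cost $v_{\rm swarm}$ equals the cost of some subswarm of at most five spacecraft. If $2\kappa d+2R'/K\le1$, then for arbitrary $N$ and arbitrary $B_i$,*

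$$
v_{\rm pair}\le v_{\rm swarm}\le v_{\rm pair}+\frac{K}{K-1}\Big(\frac{7}{96}d^2+\frac1{K^2}\Big).\tag{13}
$$

*For every density profile, the constant $7/96$ cannot be decreased.*

*Proof.* The swarm is feasible at cost $v$ exactly when the convex sets $z_i-(v\mathcal I+\mathcal D_K)\subset\mathbb R^4$ have a common point. By Helly's theorem [15], this holds when every five of them have one. This proves the first statement. The left inequality in (13) is immediate.

For the right inequality, set $v=v_{\rm pair}$. Use the coordinates $(x,\tilde B)$ and the $G$ inner product, omitting its subscript.

*Step 1: a smooth description of reachability.* Define

$$
f(x)=\min\big\{\tfrac12\|x-x'\|^2-\tilde B':\ (x',\tilde B')\in v\mathcal I\big\}.
$$

This is a Moreau envelope [15]. It is convex and coercive, and its gradient $y(x)=x-x'$, with $x'$ the minimizer, is 1-Lipschitz. It therefore satisfies [16, Theorem 2.1.5]

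$$
f(Z)\ge f(Y)+(y(Y),Z-Y)+\tfrac12\|y(Y)-y(Z)\|^2 .\tag{14}
$$

Theorem 1(b) and the definition of $\widetilde{\mathcal D}_K$ give two facts.

- (i) Every target reachable at cost $v$ satisfies $\tilde B+f(x)\le(1+K^{-2})/2$.
- (ii) If $y(x)$ is unsaturated, then $(x,\frac12-f(x))\in v\mathcal I+\widetilde{\mathcal D}_K$.

*Step 2: choosing the shift.* Let $x_0$ minimize

$$
H(x)=\max_i\big[\tilde B_i+f(x_i-x)\big]+\max_j\big[-\tilde B_j+f(x-x_j)\big].
$$

There are probability vectors $p,q$, supported on the respective maximizing indices, with

$$
\sum_ip_i\,y(x_i-x_0)=\sum_jq_j\,y(x_0-x_j)=:\bar y .
$$

Including the two normalizations, these are five linear equations in nonnegative unknowns. We may therefore choose $p,q$ with at most five nonzero entries in total.

Draw $i$ from $p$ and $j$ from $q$ independently. Set

$$
Y=x_i-x_0,\qquad Y'=x_0-x_j,\qquad Z=\tfrac12(Y+Y')=\tfrac12(x_i-x_j).
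$$

Applying (i) to each $(z_i-z_j)/2$ gives

$$
H(x_0)\le1+K^{-2}+\Lambda,\qquad \Lambda=\mathbb E\big[f(Y)+f(Y')-2f(Z)\big]\ge0 .
$$

Put $W=y(Y)-y(Y')$ and $T=\frac12(y(Y)+y(Y'))-y(Z)$. Adding (14) for $Y$ and $Y'$ yields

$$
f(Y)+f(Y')-2f(Z)+\|T\|^2\le\tfrac12(W,Y-Y')-\tfrac14\|W\|^2 .
$$

Since $\mathbb EW=0$, we may center $Y-Y'$ when taking expectations. Completing the square gives

$$
\Lambda+\mathbb E\|T\|^2\le\tfrac14(\operatorname{Var}Y+\operatorname{Var}Y').
$$

As in the usual proof of Jung's theorem [17], a distribution on $n$ points of diameter at most $d$ has variance

$$
\tfrac12\sum_{i,l}p_ip_l\|x_i-x_l\|^2\le\tfrac12(1-1/n)d^2 .
$$

With five points in total, the largest sum of variances comes from supports of sizes two and three. Hence

$$
\Lambda+\mathbb E\|T\|^2\le\tfrac14\big(\tfrac14+\tfrac13\big)d^2=\tfrac7{48}d^2.\tag{15}
$$

*Step 3: no profile saturates.* By (15), $\|\mathbb ET\|\le d/2$. Also $\|y(Z)-y(0)\|\le d/2$, so $\|\bar y-y(0)\|\le d$. By the Lipschitz bound, each vector $y(\pm(x_l-x_0))$ is within $d$ of $\bar y$. It is thus within $2d$ of $y(0)$.

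It remains to bound $h_{y(0)}$. If $v=0$, then $y(0)=0$. Otherwise, the minimizer defining $f(0)$ maximizes $\tilde B+(y(0),x)$ over $v\mathcal I$. That maximum equals

$$
\tilde B'-\|y(0)\|^2\le v\,(1-1/K+R'/K).
$$

A tangential burn of suitable sign in the first or last orbit, at a phase maximizing $|h_{y(0)}|$, attains at least

$$
v\,\big(1-1/K+\max|h_{y(0)}|-R'/K\big).
$$

Hence $|h_{y(0)}|\le2R'/K$. Since $|h_x|\le\kappa\|x\|$, the hypothesis makes every $y(\pm(x_l-x_0))$ unsaturated.

*Step 4: completing the plan.* Choose the shift $\tilde B_0$ so that both maxima in $H(x_0)$ become equal. Put $X=x_l-x_0$ and $\delta=7d^2/96+1/(2K^2)$. Then, for every $l$,

$$
-\tfrac12+f(-X)-\delta\le\tilde B_l-\tilde B_0\le\tfrac12-f(X)+\delta .
$$

By (ii), symmetry, and convexity, $z_l-z_0$ differs from a point of $v\mathcal I+\widetilde{\mathcal D}_K$ by at most $\delta$, in $B$ alone. Theorem 1(a) adds at most $1/(2K^2)$ to this difference. A trim pair removes it and proves (13).

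*Step 5: sharpness.* Place $x_1,x_2$ at the ends of a segment of length $d$. Place $x_3,x_4,x_5$ on an equilateral triangle of side $d$, with the same center, in the orthogonal plane. Set $\tilde B_3=\tilde B_4=\tilde B_5=0$ and

$$
\tilde B_1=\tilde B_2=\beta:=1-K^{-2}-\tfrac7{48}d^2 .
$$

Points from different groups have squared distance $7d^2/12$. Theorem 1(c) then gives $v_{\rm pair}=0$.

Suppose the swarm is feasible at cost $v$, and let $c=\max_{\mathcal I}\|x\|$. The impulses move each $x_i$ by at most $cv$ and each $\tilde B_i$ by at most $(1+R'/K)v$. The drag parts of the two groups therefore have variances at least $d^2/4-2cdv$ and $d^2/3-2cdv$.

Average Theorem 1(b) within each group, and then between the groups. This gives

$$
\beta-2(1+R'/K)v+\tfrac7{24}d^2-2cdv\le1+K^{-2},
$$

so

$$
v_{\rm swarm}\ge\frac{7d^2/96-K^{-2}}{1+R'/K+cd}.
$$

Letting $K\to\infty$ and then $d\to0$ proves sharpness. ∎

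## Validation

The formulas can be compared with known results at constant density. No simulations are reported here.

**Single dominance cases.** When one element is much larger than the others, (7) gives $|A|-1$, $|B|-\frac12$, or $|C|-\frac2\pi$. These are the costs left by the three single-dominance profiles of [1].

**Rest-to-rest motion.** For $x=0$, Keppler's exact law [8, Corollary 3] gives a maximum $2|B|$ of $1$ for even $K$ and $1-1/(2K^2)$ for odd $K$. Both values lie in the interval $[1-K^{-2},\,1+K^{-2}/3]$ required by Theorem 1.

**Competing elements.** For $A=B=|C|=1$, equation (9) gives $V=2/3$. For $A=|C|=1$, $B=0$, and any $K\ge3$, Theorem 5 gives the exact cost $0.5294\ldots$ The argument of part (c) shows that composite profiles for this second target cost at least $\pi/(\pi+2)=0.6110\ldots$ as $K\to\infty$.

## Conclusions and Future Work

Differential drag loses along-track authority in proportion to the energy of its folded profile. This reduces hybrid planning to one orbit, with explicit error bounds and without assuming constant density.

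In the near-circular, constant-density model, it also shows how far closed-form solutions can go. The limiting cost solves a quadratic where the folded profile is unsaturated, while on another open region the exact cost is not Liouvillian. For swarms with a limited spread in semi-major axis and eccentricity changes, the pairwise cost is accurate up to a sharp quadratic term.

The results assume linear in-plane dynamics, a whole number of orbits, known periodic density, and instantaneous attitude changes. They do not include collision constraints. A second-order plan valid for every target, and a sharp swarm bound for large spreads, are left open.
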